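\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\title{Isolation and Uniqueness of the Planted Solution in Regular
$R$-in-$K$ SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zdeborov\'a and Krzakala showed that in planted $R$-in-$K$ SAT on random
regular graphs of degree $L\ge 3$, with high probability no other
solution lies within a small linear distance of the planted one. We prove
this theorem by one union bound, without expander graphs, and obtain the
explicit distance $N/(2K^3)$ for $N$ variables. We then prove the
consequence that they drew with the help of a numerical computation: for
all fixed $R$ and $K$, and every fixed degree above the first moment
threshold, the planted solution is with high probability the only one,
apart from its complement when $K=2R$.
\end{abstract}

A constraint satisfaction problem is locked when every variable belongs
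to at least two constraints and no satisfied constraint survives the
change of exactly one of its variables \cite{ZM}. A basic example is
$R$-in-$K$ SAT, where each constraint requires exactly $R$ of its $K$
Boolean variables to equal one. In such problems a change in one variable
forces further changes, and solutions tend to be far apart.

Planting produces a satisfiable instance by choosing an assignment first
and drawing the constraints around it. Zdeborov\'a and Krzakala \cite{ZK}
proposed planted locked problems as a cheap source of instances with a
unique solution. For $R$-in-$K$ SAT on regular graphs their argument has
two parts. Solutions close to the planted one are excluded by their
Theorem~5.1, which rests on an expansion theorem for random graphs.
Distant solutions are excluded by a moment computation, whose decisive
inequality they checked numerically. We give a shorter route to the
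theorem, and we prove the inequality.

Sec.~\ref{sec:sum} describes the results and earlier work, and
Sec.~\ref{sec:def} fixes the model. The new proof of the theorem is
Sec.~\ref{sec:iso}; it uses nothing from the later sections. Uniqueness
is proved in Sec.~\ref{sec:sin}, and Sec.~\ref{sec:con} lists what
remains open.

\section{Main results and related works}
\label{sec:sum}

Both results concern planted $R$-in-$K$ SAT in which every variable has
degree $L$, with $R,K,L$ fixed and $N\to\infty$.

\begin{itemize}
\item[(i)] {\bf The planted solution is isolated for $L\ge3$:} This is
Theorem~5.1 of \cite{ZK}, which we reprove as Theorem~\ref{thm:iso}, with
an explicit radius and error probability $O(1/N)$. The proof in \cite{ZK}
combines edge counting with the theorem that all small sets of variables
have nearly maximal neighborhoods, quoted from Sipser and Spielman
\cite{SS}. That theorem needs a union bound and a tail estimate of its
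own, and has to be carried over from the uniform ensemble to the planted
one. Our observation is that the planted graph consists of two
independent matchings. One of them fixes a small set of constraints, and
a nearby solution forces prescribed edges of the other to fall in that
set. The probability of this is bounded in one line. The union bound over
nearby configurations is the classical method for the minimum distance of
sparse codes \cite{Gallager}.

\item[(ii)] {\bf The planted solution is unique for $L>l_s$:} Here $l_s$
is the first moment threshold (\ref{eq:ls}), and uniqueness is up to
complementation if $K=2R$; see Theorem~\ref{thm:one}. In \cite{ZK} this
is conditional on the numerically observed location of the maximum of a
second moment exponent. That maximization was carried out rigorously by
Moore \cite{Moore} for $R=1$, and by Panagiotou and Pasch \cite{PP} for
$R=2$, in their work on the satisfiability threshold. We know of no
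earlier proof for general $R$ and $K$. We reduce it to an inequality in
one real variable, Proposition~\ref{prop:ineq}. For $K=2R$ and the
critical exponent, this is the binomial inequality conjectured in
\cite{DGIM} for the study of additive energies and proved by Kova\v{c}
\cite{Kovac}, with some computer verifications. We borrow from
\cite{Kovac} the idea of testing a supposed maximum against a
differential equation. Our proof needs no numerical estimates, and it
adds a reflection argument for the case $K\ne2R$.
\end{itemize}

The location of the algorithmically hard region in \cite{ZK} is a
prediction of the cavity method. We make no claim about it.

\section{Definitions and notations}
\label{sec:def}

Fix integers $1\le R\le K/2$ and $L\ge3$. Larger $R$ are covered by
exchanging zeros and ones. There are $N$ variables and $M=LN/K$
constraints, and $N\to\infty$ through values for which $M$ and $RN/K$ are
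integers. A variable is {\em occupied} if it equals one, and {\em empty}
otherwise. A {\em solution} is an assignment under which every constraint
contains exactly $R$ occupied variables. Distances are Hamming distances.

For this problem the construction of \cite[Sec.~4]{ZK} is as follows.

\begin{definition}
The {\em planted ensemble} is generated in three steps.
\begin{itemize}
\item[(i)] Fix an assignment $\sigma$ with $N_1=RN/K$ occupied and
$N_0=N-N_1$ empty variables. Give each variable $L$ legs. Give each
constraint $R$ occupied slots and $K-R$ empty slots.
\item[(ii)] Match the legs of occupied variables to the occupied slots
uniformly at random. Independently, match the legs of empty variables to
the empty slots uniformly at random.
\item[(iii)] Condition on the absence of double edges.
\end{itemize}
\end{definition}

We quote one standard fact, only in order to dispose of step (iii). In a
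bipartite configuration model with bounded degrees and a number of edges
tending to infinity, the probability of having no double edge stays
bounded away from zero; see e.g.\ \cite{Janson}. Applied to the two
matchings, it shows that step (iii) increases the probability of any
event by at most a constant factor. All probabilities and expectations in
the proofs therefore refer to steps (i) and (ii) alone, with variables
counted with multiplicity in each constraint.

Finally, with $H(p)=-p\log p-(1-p)\log(1-p)$, put
\begin{equation}
\label{eq:ls}
\theta_s=\frac{\log\binom KR}{K\,H(R/K)},\qquad l_s=\frac1{1-\theta_s}.
\end{equation}

\section{Isolation of the planted solution}
\label{sec:iso}

\begin{theorem}
\label{thm:iso}
Let $L\ge3$ and $\epsilon=1/(2K^3)$. With probability $1-O(1/N)$, an
instance of $R$-in-$K$ SAT from the $L$-regular planted ensemble has no
solution other than $\sigma$ at distance at most $\epsilon N$ from
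$\sigma$.
\end{theorem}

\begin{proof}
Suppose that flipping a set $U$ of occupied variables and a set $V$ of
empty variables turns $\sigma$ into another solution. Then each
constraint receives as many edges from $U$ as from $V$. Hence
$|U|=|V|=j$ for some $j\ge1$, and {\em every leg of $V$ ends in a
constraint adjacent to $U$}.

Fix $U$ and $V$ with $2j\le\epsilon N$, and reveal the matching of the
occupied legs. At most $Lj$ constraints are adjacent to $U$, and they
hold at most a fraction $Lj/M=Kj/N\le1$ of the empty slots. The $Lj$ legs
of $V$ choose empty slots uniformly without replacement. So they all end
in these constraints with probability at most
$(Kj/N)^{Lj}\le(Kj/N)^{3j}$.

The pair $(U,V)$ is determined by its union. Therefore a solution at
distance $2j$ exists with probability at most
\[
\binom N{2j}\Big(\frac{Kj}N\Big)^{3j}
\le\Big(\frac{eN}{2j}\Big)^{2j}\Big(\frac{Kj}N\Big)^{3j}
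\le\Big(\frac{2K^3j}N\Big)^{j}
\le\frac{2K^3j}{N}\,2^{1-j},
\]
where the last step uses $2K^3j/N\le1/2$. The sum over $j\ge1$ is at most
$8K^3/N$.
\end{proof}

\section{Single solution instances}
\label{sec:sin}

\begin{theorem}
\label{thm:one}
Let $L>l_s$. With probability $1-O(1/N)$, the only solutions of an
instance of $R$-in-$K$ SAT from the $L$-regular planted ensemble are
$\sigma$ and, if $K=2R$, its complement.
\end{theorem}

Write $a=R$ and $b=K-R$, so that $a\le b$ and
$e^{KH(R/K)}=(K/a)^a(K/b)^b$. The coefficient $\binom Ka=\binom Kb$ is
smaller than this product, by the binomial theorem, and is at least each
of $(K/a)^a$ and $(K/b)^b$. Thus $1/2\le\theta_s<1$. In particular
$L>l_s$ implies $L\ge3$.

Let $S\subset\{0,1\}^K$ be the set of words with $a$ ones. For real
$0\le m\le a$, take a fixed word of $S$ and, independently, flip each one
with probability $m/a$ and each zero with probability $m/b$. Call the law
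of the result $P_m$, and define
\begin{equation}
\label{eq:psi}
\begin{split}
\Psi_\theta(m)&=\sum_{\eta\in S}P_m(\eta)^\theta\\
&=(a^ab^b)^{-\theta}\sum_{k=0}^a\binom ak\binom bk
\big[(a-m)^{a-k}\,m^{2k}\,(b-m)^{b-k}\big]^\theta ,
\end{split}
\end{equation}
with $0^0=1$. At $m_*=ab/K$ every letter of the result equals one with
probability $a/K$. Hence
\begin{equation}
\label{eq:ends}
\Psi_\theta(0)=1,\qquad
\Psi_\theta(m_*)=e^{(\theta_s-\theta)KH(R/K)} .
\end{equation}
The theorem follows from the next two statements, which are proved in
Secs.~\ref{sec:mom} and~\ref{sec:ineq}.

\begin{lemma}
\label{lem:mom}
For $0\le j\le N_1$, the number $Z_j$ of solutions at distance $2j$ from
$\sigma$ satisfies
\[
\E Z_j\le(LN+1)^2\,\Psi_{1-1/L}(Kj/N)^M .
\]
\end{lemma}

\begin{proposition}
\label{prop:ineq}
For $1/2<\theta<1$ and $0\le m\le a$,
\[
\Psi_\theta(m)\le\max\{1,\Psi_\theta(m_*)\}.
\]
\end{proposition}

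{\em Proof of Theorem~\ref{thm:one}.}
Every solution is at a distance $2j$ from $\sigma$ with $j\le N_1$. By
Theorem~\ref{thm:iso} we need only exclude $2j>\epsilon N$. If $a=b$,
complements of solutions are solutions, and we may also assume
$2j\le N/2$. For the remaining $j$, the number $m=Kj/N$ satisfies
$\epsilon/2\le m/b\le1-\epsilon/2$. Looking at a single zero of the fixed
word, we get $P_m(\eta)\le1-\epsilon/2$ for all $\eta$.

Put $\theta=1-1/L>\theta_s$ and fix $\theta'\in(\theta_s,\theta)$. By
Proposition~\ref{prop:ineq} and (\ref{eq:ends}) we have
$\Psi_{\theta'}\le1$, so
\[
\Psi_\theta(m)\le(1-\epsilon/2)^{\theta-\theta'}\,\Psi_{\theta'}(m)
\le(1-\epsilon/2)^{\theta-\theta'}<1 .
\]
By Lemma~\ref{lem:mom}, the sum of $\E Z_j$ over the remaining $j$ is
exponentially small in $N$. \hfill$\Box$

\subsection{First moment argument}
\label{sec:mom}

{\em Proof of Lemma~\ref{lem:mom}.}
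Put $m=Kj/N$ and $\theta=1-1/L$. A {\em candidate} is an assignment
obtained from $\sigma$ by flipping $j$ occupied and $j$ empty variables.
If we flip the variables independently, with probability $m/a$ for the
occupied ones and $m/b$ for the empty ones, then each candidate appears
with the same probability $q>0$. So there are at most $1/q$ candidates.

A {\em pattern} is a choice of $Lj$ occupied slots and $Lj$ empty slots
to be flipped. Let $D$ be the number of patterns, and $G$ the number of
those that leave every constraint with $a$ ones. The two matchings send a
given candidate to a uniformly random pattern, so $\E Z_j\le G/(qD)$.

Now flip the slots independently, with the same two probabilities. The
law of the outcome is $P_m^{\otimes M}$, and each pattern has probability
$q^L$. The numbers of flipped slots of the two kinds are independent
binomials with the integer mean $Lj$, which is therefore their most
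likely value. Each takes at most $LN+1$ values, so
\[
Dq^L\ge(LN+1)^{-2}.
\]
Summing the $\theta$-th powers of the probabilities of all outcomes in
$S^M$ gives
\[
Gq^{L-1}=G\,(q^L)^\theta\le\Psi_\theta(m)^M .
\]
Since $G/(qD)=Gq^{L-1}/(Dq^L)$, the lemma follows. \hfill$\Box$

\subsection{The inequality}
\label{sec:ineq}

{\em Proof of Proposition~\ref{prop:ineq}.}
Write $\Psi=\Psi_\theta$. Note that $(a-m)(b-m)-m^2=K(m_*-m)$.

\medskip
{\em Step 1: the range $m\le m_*$.}
For $0<m<m_*$ define $B$, $w$, $x$ and $c$ by
\[
B=(a-m)(b-m),\quad m=\sqrt B\,e^{-w},\quad x=e^{-2\theta w},\quad
c=\frac2m+\frac1{a-m}+\frac1{b-m}.
\]
Then $w$ is positive and strictly decreasing in $m$, and
$(\log x)'=\theta c$. Let $J$ be a random index $k$ chosen proportionally
to the terms of (\ref{eq:psi}), that is, to $\binom ak\binom bkx^k$. Let
$\mu$ be its mean and $v$ its variance. Differentiation in $m$ gives
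\[
(\log\Psi)'=\theta c\,(\mu-m),\qquad \mu'=\theta cv .
\]
So at a critical point of $\Psi$ we have $\mu=m$, and $(\log\Psi)''$ has
the sign of $\theta cv-1$.

We compute $\theta cv$ at such a point. The identity
\[
(k+1)^2\binom a{k+1}\binom b{k+1}=(a-k)(b-k)\binom ak\binom bk
\]
gives $\E J^2=x\,\E[(a-J)(b-J)]$. As $\mu=m$, this reads
$m^2+v=x(B+v)$, whence
\[
v=\frac{xB-m^2}{1-x}
=m\sqrt B\;\frac{\sinh((1-\theta)w)}{\sinh(\theta w)} .
\]
Also $c=(2ab-Km)/(mB)$ and $(2ab-Km)^2=4abB+(b-a)^2m^2$. Therefore, at
every critical point, $\theta cv$ equals
\[
F(m)=\theta\,\sqrt{4ab+(b-a)^2e^{-2w}}\;
\frac{\sinh((1-\theta)w)}{\sinh(\theta w)} .
\]
The square root is nonincreasing in $w$. The last factor is strictly
decreasing in $w$, because $t\coth t$ is increasing and
$1-\theta<\theta$. Hence $F$ is strictly increasing on $(0,m_*)$.

Suppose that the maximum of $\Psi$ on $[0,m_*]$ exceeds both end values.
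It is then attained at an interior point $m_2$, and $F(m_2)\le1$. Near
zero, $\Psi(m)=1-2\theta m+O(m^{2\theta})<1$, since $2\theta>1$. So the
minimum of $\Psi$ on $[0,m_2]$ is attained at an interior point $m_1$,
and $F(m_1)\ge1$. This contradicts $F(m_1)<F(m_2)$.

\medskip
{\em Step 2: reflection of the range $m>m_*$.}
Given $m\in(m_*,a]$, we find $n\in[0,m_*]$ with $\Psi(m)\le\Psi(n)$. Let
\[
T_m=\begin{pmatrix}(a-m)^\theta&m^\theta\\
m^\theta&(b-m)^\theta\end{pmatrix},
\]
with rows and columns indexed by the letters $1,0$. By (\ref{eq:psi}),
\begin{equation}
\label{eq:form}
\langle{\bf 1}_S,T_m^{\otimes K}{\bf 1}_S\rangle
=|S|\,(a^ab^b)^\theta\,\Psi(m).
\end{equation}
It suffices to find $n\in[0,m)$ such that $X=(T_n+T_m)/2$ and
$Y=(T_n-T_m)/2$ are positive semidefinite. Indeed, $T_n=X+Y$ then has
nonnegative determinant, so $n\le m_*$. Moreover
\[
T_n^{\otimes K}-T_m^{\otimes K}=(X+Y)^{\otimes K}-(X-Y)^{\otimes K}
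\]
is twice the sum of the tensor products of $X$'s and $Y$'s with an odd
number of $Y$'s. It is thus positive semidefinite, and (\ref{eq:form})
gives $\Psi(m)\le\Psi(n)$.

The determinant of $T_n+T_m$ is nonnegative at $n=0$, since $m^2\le ab$,
and negative at $n=m$, since $m>m_*$. Choose $n\in[0,m)$ where it
vanishes. Put $d=m-n$ and $u_\pm(y)=(y+d)^\theta\pm y^\theta$ for
$y\ge0$. Then
\[
T_n\pm T_m=\begin{pmatrix}u_\pm(a-m)&\pm u_\pm(n)\\
\pm u_\pm(n)&u_\pm(b-m)\end{pmatrix}.
\]
Both matrices have positive diagonals, and by our choice
$u_+(n)^2=u_+(a-m)\,u_+(b-m)$. It remains to show that
$u_-(n)^2\le u_-(a-m)\,u_-(b-m)$. This follows if $\log u_-$ is a convex
function of the strictly increasing quantity $\log u_+$.

For $y>0$ write $(y+d)/y=e^{2z}$. Then $u_-/u_+=\tanh(\theta z)$ and
$u_-'/u_+'=-\tanh((1-\theta)z)$, so
\[
\frac{{\rm d}\log u_-}{{\rm d}\log u_+}
=-\frac{\tanh((1-\theta)z)}{\tanh(\theta z)} .
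\]
The quotient of the two hyperbolic tangents increases with $z$, because
$t/\sinh t$ is decreasing and $1-\theta<\theta$. As $z$ decreases with
$y$, the slope increases with $y$. This proves the convexity, which
extends to $y=0$ by continuity. \hfill$\Box$

\subsection{Relation to the random ensemble}

The same bounds prove the moment identity observed numerically in
\cite[Sec.~4.1]{ZK}. Match all $LN$ legs to all $KM$ slots uniformly,
without planting, and let $\cal N$ be the number of solutions. Then
\[
\E{\cal N}=\binom N{N_1}\binom KR^{M}\Big/\binom{KM}{RM}=e^{Ns+o(N)},
\qquad s=\frac LK\log\binom KR-(L-1)H(R/K),
\]
and $e^{Ns}=\Psi_{1-1/L}(m_*)^M$ by (\ref{eq:ends}). Conditioning on
$\sigma$ being a solution gives steps (i) and (ii) of the planted
ensemble. Hence, for every $L\ge3$,
\[
\E{\cal N}^2=\E{\cal N}\cdot\sum_j\E Z_j
\le(LN+1)^3\max\{1,e^{Ns}\}\,\E{\cal N}.
\]
Together with $\E{\cal N}^2\ge\max\{\E{\cal N},(\E{\cal N})^2\}$, this
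gives $N^{-1}\log\E{\cal N}^2\to\max\{s,2s\}$.

The threshold in Theorem~\ref{thm:one} cannot be lowered, by the usual
size-biasing argument. Up to relabeling, the planted law has density
${\cal N}/\E{\cal N}$ with respect to the uniform one. So a planted
instance has at most $t$ solutions with probability at most
$t/\E{\cal N}$. For $L<l_s$ we have $s>0$, and the number of solutions is
exponentially large with high probability.

\section{Conclusions and perspectives}
\label{sec:con}

In planted regular $R$-in-$K$ SAT, isolation of the planted solution for
$L\ge3$ follows from revealing one matching before the other. Uniqueness
for $L>l_s$ needs in addition only a first moment bound and
Proposition~\ref{prop:ineq}.

Both proofs use the fact that a constraint accepts a single value of the
sum of its variables. The uniqueness conjectured in \cite{ZK} for the
other factorized locked problems, and for irregular degrees, is not
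treated here. It would be interesting to know whether the analogue of
Proposition~\ref{prop:ineq} holds when several non-adjacent sums are
allowed. Proposition~\ref{prop:ineq} should also be useful for proving
that $l_s$ is the satisfiability threshold of the random ensemble for
every $R$. That requires the second moment up to constant factors and
small subgraph conditioning, as in \cite{Moore,PP}, which we have not
carried out.

\end{document}
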